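\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Ex{\mathbb{E}}
\newcommand\sph{\mathbb{S}}
\newcommand\sphs{\mathcal{S}}
\newcommand\Q{\mathcal{Q}}
\newcommand\di{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{The Moment-SOS Hierarchy on the Product of Spheres\\ is Typically Exact at Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
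We study the order at which the moment-SOS hierarchy becomes exact for a multihomogeneous polynomial in $N$ variables on a product of spheres. This problem includes the best rank one approximation of a tensor. Halaseh, Magron and Skomra proved that the order is finite for a generic objective function, and asked how large it is. We show that, for fixed degree, it is typically at most linear in $N$. If Gaussian noise of relative size $\sigma$ is added to an arbitrary objective function, then the hierarchy is exact, with flat truncation, at expected order $O(\sigma^{-1/2}(N+\log^3(1/\sigma)))$. In particular, for a Gaussian tensor of any format, order $O(N)$ suffices in expectation and with high probability. The proof has two parts. The first is a degree bound for exact certificates in terms of the number of small Hessian eigenvalues at near-minimizers. The second is a quantitative form of the genericity of Morse functions, which bounds this number.
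\end{abstract}

\section{Introduction}\label{intro}

Let $n_1,\dots,n_m\geq 2$ and $N=n_1+\dots+n_m$, and write $x=(x_1,\dots,x_m)$ with $x_i\in\R^{n_i}$. We consider the polynomial optimization problem
\begin{equation}\label{POP}
f_{\min}=\min\{f(x)\;|\;x\in\sphs\},\qquad \sphs=\sph^{n_1-1}\times\dots\times\sph^{n_m-1}.\tag{POP}
\end{equation}
The moment-SOS hierarchy \cite{lasserre} is a sequence of semidefinite relaxations of \eqref{POP}. We write $\ord(f)$ for the first order from which these relaxations are exact and their optimizers satisfy flat truncation; see Definition \ref{ord_def}.

Halaseh, Magron and Skomra \cite{HMS} proved finite convergence and flat truncation for a generic multihomogeneous $f$. Their proof uses Sard's theorem and gives no bound on the order, which they leave as an open problem. We bound the order for most objective functions near any given one, as in smoothed analysis \cite{ST}.

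We treat two models at once.
\begin{enumerate}
\item[(T)] The polynomial $f_0$ is multihomogeneous of multidegree $(d_1,\dots,d_m)$, with $d_i\geq1$ and $d=\sum_i d_i$, and $\nu(x)=x_1^{\otimes d_1}\otimes\dots\otimes x_m^{\otimes d_m}$.
\item[(L)] The polynomial $f_0$ is arbitrary of degree at most $d$, where $d\geq1$, and $\nu(x)=x/\sqrt m$.
\end{enumerate}
In both models we assume $|f_0|\leq1$ on the product of the unit balls. For $0<\sigma\leq1$ and a standard Gaussian vector $G$ in the codomain of $\nu$, we set
\begin{equation}\label{model}
f_G(x)=f_0(x)+\frac{\sigma}{\sqrt N}\,\langle G,\nu(x)\rangle .
\end{equation}
The expected maximum of the noise on $\sphs$ is $O(\sigma)$. In model (T) the noise preserves the multidegree. Our main result is the following.

\begin{thm}\label{main}
There is a constant $C$, depending only on $m$ and $d$, such that in both models
\begin{equation}\label{tail}
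\Prob\big(\ord(f_G)>k\big)\leq \frac{CN\log^3k}{\sigma k^2}\qquad\text{for all integers } k\geq \frac{CN}{\sqrt\sigma}.
\end{equation}
Furthermore,
\[
\Ex\,\ord(f_G)\leq \frac{C}{\sqrt\sigma}\Big(N+\log^3\frac1\sigma\Big).
\]
\end{thm}

Taking $f_0=0$ and $\sigma=1$ shows that the hierarchy finds the exact best rank one approximation of a Gaussian tensor at order $O(N)$ with high probability. We state this application in Subsection \ref{tensor_sec}.

\begin{rmk}\label{compare}
On the sphere, the theorem of Fang and Fawzi \cite{FF} bounds the relative error at order $k$ by $O(N^2/k^2)$. Thus Theorem \ref{main} gives exactness at the order where that bound gives constant accuracy. This happens although random instances are badly conditioned. For a Gaussian form of degree at least three, the two lowest local minimum values have a relative gap of order $1/N$ \cite{SZ}, and $N^2/k^2$ falls below this gap only when $k$ is of order $N^{3/2}$.
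\end{rmk}

We describe the idea of the proof. A polynomial partition of unity that locates $n$ coordinates of $x$ to accuracy $r$ has degree about $n/r$. We need accuracy about $1/N$, so we cannot afford to locate all the coordinates. However, near a point where $f-f_{\min}\leq r^4$, it is enough to locate the \emph{soft} directions, in which the curvature is $O(r^2)$. Convexity takes care of the others (Theorem \ref{det_thm}). After perturbation, every such point has only about $Nr^2/\sigma$ soft directions (Proposition \ref{soft_prop}). The sum of the degrees $\min\{N,Nr^2/\sigma\}/r$ over dyadic scales $r$ is $O(N/\sqrt\sigma)$.

\subsection*{Related Works}

Generic finite convergence goes back to Nie \cite{nie}, who builds on work of Marshall. It was proved for forms on one sphere by Huang \cite{huang_sphere}, and on the product of spheres in \cite{HMS}. Kriel and Schweighofer \cite{KS} show that a uniform bound on the order exists under uniform growth conditions. Huang \cite{huang_quant} recently gave an explicit bound for general constraints under the classical optimality conditions. That bound is exponential in a power of the dimension and of the inverse conditioning parameters.

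The closest work is the average-case and smoothed analysis of Baldi, Kozhasov and Slot \cite{BKS}, which builds on \cite{BR}. They fix the dimension, and they bound the expected error of the hierarchy on the sphere and the degree of certificates for strictly positive forms. Their rates improve on the worst-case rate $k^{-4}$ announced in \cite{BGH}. They do not track the dimension, and they give no upper bound on the order of exactness. Their Theorem 1.3 implies that the left side of \eqref{tail} decays only polynomially in $k$ in general. For random tensors of growing dimension, Bhattiprolu, Guruswami and Lee \cite{BGL} bound the approximation ratio of the hierarchy. We are not aware of an earlier published bound on the order of exactness for random tensors that is polynomial in $N$.

We use several known ideas. Lemma \ref{FP} is a dimension-free version of estimates behind the decomposition of Fefferman and Phong \cite{FP}. Polynomial kernels are used for degree bounds in \cite{reznick,FF}, and our adaptive use of them is related to the iterated reweighting of \cite{BKSt}. Lemma \ref{growth} is a continuous analogue of the isolation lemma in \cite{BV}. The proof of Proposition \ref{soft_prop} uses a smoothed Kac--Rice integral. Apart from textbook facts, the only result we rely on is the matrix theorem of Fang and Fawzi, stated as Theorem \ref{FF_thm}.

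\subsection*{Outline}

Section \ref{prelim} recalls the hierarchy, proves two lemmas on sums of squares, and states the application to tensors. Section \ref{morse_sec} studies nonnegative polynomials near points where they are small. Section \ref{det_sec} proves the deterministic degree bound. Section \ref{prob_sec} verifies its hypotheses for \eqref{model} and proves Theorem \ref{main}. Section \ref{further} lists some questions that we leave open.

\section{Preliminaries}\label{prelim}

The letters $C$ and $c$ denote positive constants that depend only on $m$ and $d$ and may change from line to line. We set $R=\sqrt m$ and $D=4d$, and we let $B\subset\R^N$ be the closed ball of radius $R+1$ about the origin. Matrices and multilinear maps carry the operator norm.

We often use the following fact. Suppose that a polynomial map of degree at most $D$, with values in a normed space, is bounded by $1$ on a Euclidean unit ball. By interpolation along lines and polarization, the symmetric multilinear maps of its homogeneous parts have norm at most $C$. Hence its derivatives of all orders are bounded on any ball of fixed radius about the origin, independently of the dimension.

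\subsection{The Moment-SOS Hierarchy}

Let $s_i(x)=1-\|x_i\|^2$. Let $(s)_{2k}$ be the set of sums $\sum_ip_is_i$ with $\deg p_i\leq 2k-2$, and let $\Sigma_{2k}$ be the cone of sums of squares of degree at most $2k$. The SOS relaxation of order $k$ is
\[
f^k_{\mathrm{sos}}=\sup\{t\;|\;f-t\in(s)_{2k}+\Sigma_{2k}\}.
\]
The moment relaxation minimizes $\mathcal L(f)$ over the linear functionals on $\R[x]_{2k}$ that are nonnegative on $(s)_{2k}+\Sigma_{2k}$ and satisfy $\mathcal L(1)=1$. Let $M_t(\mathcal L)=(\mathcal L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\leq t}$. We say $\mathcal L$ satisfies \emph{flat truncation} if $\rank M_t(\mathcal L)=\rank M_{t-1}(\mathcal L)$ for some $t$ with $\max\{1,\deg f/2\}\leq t\leq k$. For an optimizer, this condition certifies exactness and allows one to extract minimizers \cite{HL}.

\begin{defn}\label{ord_def}
The \emph{order of exactness} $\ord(f)$ is the least $k_0$ such that, for all $k\geq k_0$, we have $f-f_{\min}\in(s)_{2k}+\Sigma_{2k}$ and every optimizer of the moment relaxation of order $k$ satisfies flat truncation. If there is no such $k_0$, then $\ord(f)=\infty$.
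\end{defn}

For a nonempty finite set $Z\subset\R^N$, we put $\delta_Z(x)=\prod_{a\in Z}\|x-a\|^2$.

\begin{lem}\label{flat}
If $f-f_{\min}-\varepsilon\delta_Z\in(s)_{2k_0}+\Sigma_{2k_0}$ for some $\varepsilon>0$, then $\ord(f)\leq\max\{k_0,2|Z|,2\deg f\}$.
\end{lem}
\begin{proof}
Let $t=\max\{|Z|,\deg f\}$ and $k\geq\max\{k_0,2t\}$. We have $\delta_Z=\sum p^2$, where $p$ runs over the products of one coordinate of $x-a$ for each $a\in Z$. This gives the first condition of Definition \ref{ord_def}.

An optimizer $\mathcal L$ satisfies $\mathcal L(f)\leq f_{\min}$, so $\mathcal L(p^2)=0$ for each such $p$. By the Cauchy--Schwarz inequality, $\mathcal L(pq)=0$ whenever $\deg q\leq k$. Every monomial of degree $t$ equals some $p\,x^\beta$ up to terms of lower degree. Its column in $M_t(\mathcal L)$ is therefore a combination of columns of lower degree. As $M_t(\mathcal L)$ is symmetric, flat truncation follows.
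\end{proof}

\subsection{Sums of Squares on a Ball}

Our certificates lie in the cones
\[
\Q_k=\Sigma_{2k}+(R^2-\|x\|^2)\Sigma_{2k-2}\subset(s)_{2k}+\Sigma_{2k},
\]
which satisfy $\Q_k\Q_l\subset\Q_{k+l}$. Non-integer indices are rounded up. We write $p\preceq_kq$ if $q-p\in\Q_k$, and $p\preceq q$ if $q-p$ is a sum of squares. For symmetric matrix polynomials, a sum of squares means a sum of terms $UU^T$, so for constant matrices $\preceq$ is the usual order.

The classical descriptions of nonnegative univariate polynomials give the following rules.
\begin{enumerate}
\item[(R1)] Let $e,e'$ be sums of squares. If $p\geq0$ on $[0,\infty)$, then $p(e)\succeq0$. By homogenization, $(\frac{e+e'}2)^L\preceq\frac12(e^L+e'^L)$. If $e\preceq e'$, then $e^L\preceq e'^L$.
\item[(R2)] If $\|a\|\leq R$, $\deg p\leq k$ and $p\geq0$ on $[0,4R^2]$, then $p(\|x-a\|^2)\in\Q_k$. Here one uses $\|x-a\|^2\preceq2\|x\|^2+2R^2\preceq_14R^2$.
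\end{enumerate}

For an integer $M\geq1$, the Fej\'er polynomial $\phi_M$ is defined by
\[
\phi_M\big(4R^2\sin^2(\vartheta/2)\big)=\Big(\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\Big)^2.
\]
It has degree $M-1$, and
\begin{equation}\label{fejer}
\phi_M(0)=1,\qquad 0\leq\phi_M(\tau)\leq\min\Big\{1,\frac{4R^2}{M^2\tau}\Big\}\quad\text{on }[0,4R^2].
\end{equation}
The next lemma gives a partition of unity that locates a projection of $x$.

\begin{lem}\label{kernel}
Let $P$ be the orthogonal projection onto a subspace $V\subset\R^N$. Let $L\geq\max\{1,\dim V\}$ be an integer and $0<\rho\leq1$. There are finitely many points $z\in V$ with $\|z\|\leq R$, and polynomials $\psi_z\in\Q_k$ with $k\leq CL/\rho$, such that
\[
\sum_z\psi_z=1\qquad\text{and}\qquad\sum_z\psi_z\,\frac{\|Px-z\|^{2L}}{\rho^{2L}}\preceq_k4^{-L}.
\]
\end{lem}
\begin{proof}
We may assume $n=\dim V\geq1$. Introduce a variable $t$ and set $\hat u=(Px,t)$. For a polynomial $p(x,t)$, let $[p]$ be its even part in $t$, with $t^2$ replaced by
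\[
R^2-\|Px\|^2=(R^2-\|x\|^2)+\|x-Px\|^2.
\]
The map $p\mapsto[p]$ is $\R[x]$-linear and sends sums of squares of degree at most $2k$ into $\Q_k$. If $p$ is constant on $\{\|\hat u\|=R\}$, then $[p]$ is that constant.

Let $\hat z=(z,z')$ be uniform on the sphere of radius $R$ in $V\times\R$. Let $p_{\hat z}$ be the square $\phi_M(\|\hat u-\hat z\|^2)^{2L}$ times a positive normalizing constant. By rotation invariance, we can choose this constant so that $\Ex\,p_{\hat z}=1$ on $\{\|\hat u\|=R\}$. On this set, $\Ex\,p_{\hat z}\|\hat u-\hat z\|^{2L}$ is also a constant, say $\varepsilon$.

The angle $\vartheta$ between $\hat u$ and $\hat z$ has density proportional to $\sin^{n-1}\vartheta$. We have $\phi_M\leq\min\{1,\pi/(M\vartheta)\}^2$, and $\phi_M\geq1/2$ for $\vartheta\leq1/M$. Since $n\leq L$, this gives
\[
\varepsilon\leq\frac{\int_0^\infty\min\{1,\frac{\pi}{M\vartheta}\}^{4L}(R\vartheta)^{2L}\vartheta^{n-1}\di\vartheta}{4^{-L}\int_0^{1/M}(\vartheta/2)^{n-1}\di\vartheta}
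\leq\frac{2R^{2L}(\pi/M)^{2L+n}}{4^{-L}(2M)^{-n}/n}\leq\Big(\frac CM\Big)^{2L}.
\]
Choose $M\leq C/\rho$ with $\varepsilon\leq4^{-L}\rho^{2L}$. The polynomial $\|\hat u-\hat z\|^{2L}-\|Px-z\|^{2L}$ is a sum of squares. Hence $\Ex[p_{\hat z}]=1$ and $\Ex[p_{\hat z}]\|Px-z\|^{2L}\preceq_k\varepsilon$ with $k=3ML$. By Carath\'eodory's theorem, one finite convex combination reproduces both expectations.
\end{proof}

\begin{thm}[{\cite[Theorem 2]{FF}}]\label{FF_thm}
Let $\Phi$ be a symmetric matrix of forms of even degree $D$ in $n\geq D/2$ variables, with $0\preceq\Phi(u)\preceq I$ at each point of the unit sphere. There are constants $C,C'$, depending only on $D$, such that for $h\geq Cn$ the matrix $\Phi+C'(n/h)^2I$ agrees on the sphere with a sum of terms $UU^T$ with $\deg U\leq h$.
\end{thm}

The constants do not depend on the size of the matrix. We need a version that holds on the whole space.

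\begin{lem}\label{matrix}
There is a constant $A_0\geq1$ with the following property. Let $\Phi$ be a symmetric matrix polynomial of degree at most $D$ on $\R^n$, with $\|\Phi(u)\|\leq1$ for $\|u\|\leq A_0$. Then $\Phi+A_0(1+\|u\|^{2L})I\succeq0$ for every integer $L\geq A_0(n+1)$.
\end{lem}
\begin{proof}
Put $\tau=\|u\|^2$. By rescaling $u$, it suffices to assume $\|\Phi\|\leq1$ on the unit ball and to prove $\Phi\succeq-C(1+(C\tau)^L)I$ for $L\geq C(n+1)$. By adding dummy variables, we may assume $n\geq D$.

The homogenization of $\Phi$ in degree $D$ has norm at most $C$ on the sphere in $\R^{n+1}$. Apply Theorem \ref{FF_thm} to it after a shift and a scaling. Split each $U$ into its even and odd parts, whose cross terms cancel on the sphere. Then homogenize, and set the new variable to $1$. For an integer $h$ with $n\leq h\leq Cn$, we obtain
\[
(1+\tau)^{2h}\,\tilde\Phi\succeq0,\qquad\text{where }\tilde\Phi=\Phi+C(1+\tau)^{D/2}I.
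\]
It remains to remove the multiplier. Let $p$ be the Taylor polynomial of $(1+\tau)^{-h}$ of degree $h-1$, and put $e=1-p^2(1+\tau)^{2h}$. Then $\tilde\Phi\succeq e(\tau)\tilde\Phi$. The polynomial $e$ involves only $\tau^h,\dots,\tau^{4h}$, and its coefficients are at most $C^h$ in absolute value.

Now $\tilde\Phi$ is a sum of at most $Cn^D$ terms $u^\alpha X$ with $X$ symmetric and $\|X\|\leq C$. Each term satisfies $\pm u^\alpha X\preceq\|X\|(1+u^{2\alpha})I$. Thus $\pm\tilde\Phi\preceq Cn^D(1+\tau)^DI$. For $L\geq4h+D$, rule (R1) gives
\[
-e(\tau)\tilde\Phi\preceq C^h\sum_{j=h}^{4h+D}\tau^jI\preceq\sum_{j=h}^{4h+D}2^{-j}(2C\tau)^jI\preceq\big(1+(2C\tau)^L\big)I.
\]
Since also $(1+\tau)^{D/2}\preceq C(1+\tau^L)$, the claim follows.
\end{proof}

\subsection{Application to Tensors}\label{tensor_sec}

For $\mathcal A\in\R^{n_1\times\dots\times n_m}$, put $\mathcal A(x)=\langle\mathcal A,x_1\otimes\dots\otimes x_m\rangle$. The spectral norm of $\mathcal A$ is $\|\mathcal A\|=\max_{\sphs}|\mathcal A(x)|$. If $x$ minimizes $\mathcal A(x)$ on $\sphs$, then $\mathcal A(x)\,x_1\otimes\dots\otimes x_m$ is a best rank one approximation of $\mathcal A$; see \cite{NW,HMS}. The order of exactness is invariant under positive scaling, so Theorem \ref{main} has the following consequence.

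\begin{cor}\label{tensor_cor}
Let $\mathcal G\in\R^{n_1\times\dots\times n_m}$ have independent standard Gaussian entries. With probability at least $1-C\log^3N/N$, the moment relaxation of order $\lceil CN\rceil$ is exact for $\mathcal G$, and every optimizer satisfies flat truncation and yields a best rank one approximation. The expected order of exactness is at most $CN$. Here $C$ depends only on $m$.

The same holds for $\mathcal A+\sigma N^{-1/2}\|\mathcal A\|\,\mathcal G$, for every tensor $\mathcal A\neq0$ and every $0<\sigma\leq1$, with $C$ depending only on $m$ and $\sigma$.
\end{cor}

These semidefinite programs have size $2^{O(N)}$. Model (T) also covers symmetric and partially symmetric tensors, including Kostlan polynomials on one sphere.

\section{Quantitative Morse Theory at Near-Minimizers}\label{morse_sec}

We call a polynomial $F$ \emph{admissible} if $\deg F\leq D$, $F\geq0$ on $\R^N$, and $F\leq1/2$ on $B$. In this section $F$ is admissible. We write $H_y=\nabla^2F(y)$ and $|H_y|=(H_y^2)^{1/2}$.

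\subsection{Soft Directions}

\begin{defn}
For $y\in\R^N$ and $0<r\leq1$, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H_y$, and set
\[
\|w\|_{y,r}^2=w^T(|H_y|+r^2I)w,\qquad\sd(y,r)=\sum_{i=1}^N\frac{r^2}{r^2+|\lambda_i|}.
\]
The \emph{soft dimension} of $F$ at scale $r$ is
\[
\sd_F(r)=\max\{\sd(y,r)\;|\;y\in B,\ F(y)\leq r^4\},
\]
with $\max\emptyset=0$. It is nondecreasing in $r$ and at most $N$.
\end{defn}

Where $F$ is small, its nonnegativity forces the Hessian to control the first and third derivatives.

\begin{lem}\label{FP}
Let $A\geq1$, $0<r\leq1$, $y\in B$ and $F(y)\leq Ar^4$. With constants that also depend on $A$, the following hold.
\begin{enumerate}
\item[(a)] $H_y\succeq-Cr^2I$, and $|\nabla F(y)^Tw|\leq Cr^2\|w\|_{y,r}$ for all $w$.
\item[(b)] If $\|u\|_{y,r}\leq Ar^2$, then for all $v,w$,
\[|v^T(H_{y+u}-H_y)w|\leq Cr^{-2}\|u\|_{y,r}\|v\|_{y,r}\|w\|_{y,r}.\]
\item[(c)] If $\|w\|\leq Ar$, then
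\[F(y+w)-F(y)-\nabla F(y)^Tw\geq\tfrac14\|w\|_{y,r}^2-Cr^2\|w\|^2.\]
\item[(d)] If $\|y'-y\|\leq Ar$ and $F(y')\leq Ar^4$, then $H_{y'}\preceq C(|H_y|+r^2I)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $T=\nabla^3F(y)$. For $\|w\|\leq r$, Taylor's formula and $F(y\pm w)\geq0$ give
\[
\big|\nabla F(y)^Tw+\tfrac16T(w,w,w)\big|\leq\tfrac12w^TH_yw+Cr^4.
\]
Taking $\|w\|=r$ shows $H_y\succeq-Cr^2I$. If $\|w\|_{y,r}\leq r^2$, then $\|w\|\leq r$ and the right side is at most $Cr^4$. Using both $w$ and $w/2$, we see that each term on the left is then at most $Cr^4$ in absolute value. This proves (a), and polarization gives
\begin{equation}\label{cubic}
|T(u,v,w)|\leq Cr^{-2}\|u\|_{y,r}\|v\|_{y,r}\|w\|_{y,r}.
\end{equation}

In (b), the expression differs from $T(u,v,w)$ by at most $C\|u\|^2\|v\|\|w\|$. Since $r\|\cdot\|\leq\|\cdot\|_{y,r}$, part (b) follows from \eqref{cubic}.

For (c), let $e$ be a unit vector and $\varrho=\|e\|_{y,r}\geq r$. We claim $|T(e,e,e)|\leq C\varrho$. This is clear if $\varrho>1$. Otherwise we apply \eqref{cubic} at scale $\varrho$, where $\|e\|_{y,\varrho}^2\leq2\varrho^2$. By homogeneity,
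\[
\tfrac16|T(w,w,w)|\leq C\|w\|_{y,r}\|w\|^2\leq\tfrac14\|w\|_{y,r}^2+C\|w\|^4.
\]
By (a), we have $w^TH_yw\geq\|w\|_{y,r}^2-Cr^2\|w\|^2$. Taylor's formula now gives (c).

For (d), put $w=y'-y$. Parts (a) and (c) give $\frac14\|w\|_{y,r}^2\leq Cr^2\|w\|_{y,r}+Cr^4$, so $\|w\|_{y,r}\leq Cr^2$. We conclude by (b), with a larger $A$.
\end{proof}

\subsection{A Multiscale Taylor Formula}

From now on $r_j=2^{-j}$. Suppose that the projections $P_j$ capture the soft directions at the scales $r_j$. The next lemma splits the Taylor remainder into one term for each scale. The matrix in the $j$th term depends only on the coordinates $P_jw$ and $P_{j+1}w$, which will let us apply Lemma \ref{matrix} in low dimension.

\begin{lem}\label{taylor}
Let $y\in B$ with $F(y)\leq r_l^4$, and let $\kappa\geq1$. Let $P_0=I,P_1,\dots,P_l$ be orthogonal projections with
\begin{equation}\label{capture}
H_y+\kappa r_j^2P_j\succeq r_j^2I
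\end{equation}
for $0\leq j\leq l$. Put $W=H_y+\kappa r_l^2P_l$. There are symmetric matrix polynomials $\Phi_j(u,v)$ of degree at most $D$, with $\Phi_l$ independent of $v$, such that for all $w$ and $\xi=W^{1/2}w$,
\begin{equation}\label{expansion}
\begin{aligned}
F(y+w)={}&F(y)+\nabla F(y)^Tw+\tfrac12\|\xi\|^2-\tfrac\kappa2r_l^2\|P_lw\|^2\\
&+\sum_{j=0}^l\xi^T\Phi_j(P_jw,P_{j+1}w)\,\xi.
\end{aligned}
\end{equation}
Furthermore, if $\|u\|+\|v\|\leq r_j$, then $\|\Phi_j(u,v)\|\leq C_\kappa(\|u\|+\|v\|)/r_j$, where $C_\kappa$ depends only on $m$, $d$ and $\kappa$.
\end{lem}
\begin{proof}
For $1\leq j\leq l$, put $W_j=W+\kappa r_j^2P_j$ and $T_j=\kappa r_j^2W_j^{-1}P_j$. Then $T_j=T_jP_j$ and $I-T_j=W_j^{-1}W$. Put $T_0=I$ and $T_{l+1}=0$. We have $W_j\succeq W\succeq H_y$ and $W_j\succeq r_j^2I$. By Lemma \ref{FP}(a), this gives $|H_y|+r_j^2I\preceq CW_j$. In the same way,
\begin{equation}\label{Wnorm}
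|H_y|+r_l^2I\preceq CW,
\end{equation}
with $C$ independent of $\kappa$. Using $W_j^{-1}\preceq r_j^{-2}I$ and $WW_j^{-1}W\preceq W$, we obtain
\begin{equation}\label{Tbounds}
\|T_ju\|_{y,r_j}\leq C\kappa r_j\|u\|,\qquad\|(I-T_j)w\|_{y,r_j}\leq C\|W^{1/2}w\|.
\end{equation}
These bounds also hold for $j=0$, because $\|H_y\|\leq C$, and for $j=l+1$, by \eqref{Wnorm}.

Fix $w$, and consider the function $q\mapsto F(y+q)+\nabla F(y+q)^T(w-q)$. Its gradient is $H_{y+q}(w-q)$. Its values at $w$ and at $0$ differ by $F(y+w)-F(y)-\nabla F(y)^Tw$. We integrate the gradient along the polygon with vertices $0=T_{l+1}w,\,T_lw,\dots,T_0w=w$.

The part $H_y(w-q)$ of the gradient contributes $\frac12w^TH_yw$. On the segment from $T_{j+1}w$ to $T_jw$, the rest contributes $\xi^T\Phi_j(P_jw,P_{j+1}w)\xi$, where $\Phi_j(u,v)$ is the symmetric part of
\[
\int_0^1W^{-1/2}(T_j-T_{j+1})^T\,(H_{y+q_t}-H_y)\,\big(I-tT_j-(1-t)T_{j+1}\big)W^{-1/2}\di t,
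\]
and $q_t=tT_ju+(1-t)T_{j+1}v$. This proves \eqref{expansion}.

The norms at the scales $r_j$ and $r_{j+1}$ differ by at most a factor $2$. By \eqref{Tbounds}, we have $\|q_t\|_{y,r_j}\leq C\kappa r_j(\|u\|+\|v\|)$. Both $T_j-T_{j+1}$ and $I-tT_j-(1-t)T_{j+1}$ are combinations of $I-T_j$ and $I-T_{j+1}$, so the second bound in \eqref{Tbounds} applies to them. Lemma \ref{FP}(b) at scale $r_j$ now gives the estimate on $\Phi_j$.
\end{proof}

\section{Exact Certificates from Few Soft Directions}\label{det_sec}

The goal of this section is the following deterministic result.

\begin{thm}\label{det_thm}
Let $F$ be admissible. Let $Z$ be a nonempty set of at most $2^m$ zeros of $F$, of norm at most $R$ and at mutual distance at least $1$. Let $0<\gamma\leq\theta\leq1$ and $\ell\geq\log(2N/\gamma)$. Assume that
\begin{enumerate}
\item $F(x)\geq\gamma\dist(x,Z)^2$ for all $x\in B$, and
\item $\sd_F(r_j)\leq Nr_j^2/\theta+\ell$ for all $j\geq0$ with $r_j^2\geq\gamma$.
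\end{enumerate}
Then $F-c\gamma^2\delta_Z\in\Q_k$ for some $k\leq C\big(N/\sqrt\theta+\ell/\sqrt\gamma\big)$.
\end{thm}

The point of the bound is that $N$ and $\gamma^{-1/2}$ are not multiplied. We build a decision tree whose branches locate $x$ at finer and finer scales. We then find a certificate on each branch and add these up with Lemma \ref{kernel}.

\subsection{The Decision Tree}

We use constants $\kappa,K,c_1,\eta,C_*$, which depend only on $m$ and $d$ and are chosen in this order. The constants $c_1$ and $\eta$ are small, and the others are large. In the proofs below, $C$ and $c$ never depend on $C_*$.

Let $J$ be the least integer with $r_J^2\leq c_1\gamma$. For $0\leq j\leq J$, set
\[
a_j=N\min\{1,r_j^2/\theta\},\qquad b_j=\min\{r_j/\sqrt\theta,\sqrt\theta/r_j\},
\]
\[
L_j=\lceil C_*(a_j+\ell)\rceil,\qquad\eta_j=\tfrac{\eta}{11}\big(\sqrt{b_j}+\sqrt{r_J/r_j}\big),\qquad\rho_j=\eta_jr_j.
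\]
We have $a_j/r_j=Nb_j/\sqrt\theta$. Summing geometric series gives
\begin{equation}\label{budget}
\sum_{j=0}^J\eta_j\leq\eta,\qquad\Lambda:=\sum_{j=0}^J\frac{L_j}{\rho_j}\leq\frac{CC_*}{\eta}\Big(\frac N{\sqrt\theta}+\frac\ell{\sqrt\gamma}\Big).
\end{equation}

A \emph{branch} is a sequence $(z_0,\dots,z_J)$ with $z_j\in V_j$ and $\|z_j\|\leq R$. The subspace $V_j$, with orthogonal projection $P_j$, is a function of $z_0,\dots,z_{j-1}$, defined as follows. We set $V_0=\R^N$ and $Y_0=B$. Given $z_0,\dots,z_j$, we put
\[
\mathcal C_j=\{x\;|\;\|P_ix-z_i\|\leq\rho_i\text{ for all }i\leq j\},\qquad Y_{j+1}=\{x\in\mathcal C_j\;|\;F(x)\leq r_{j+1}^4\}.
\]
Note that $\mathcal C_j\subset B$ and $Y_{j+1}\subset Y_j$. If $Y_{j+1}$ is empty, then $V_{j+1}=0$. Otherwise we fix a point $y_{j+1}\in Y_{j+1}$, and $V_{j+1}$ is the span of the eigenvectors of $H_{y_{j+1}}$ with eigenvalue at most $Kr_{j+1}^2$.

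\begin{lem}\label{tree}
The constants $\kappa,K,c_1$ can be chosen so that, for all small enough $\eta$, every branch has the following properties.
\begin{enumerate}
\item[(i)] Condition \eqref{capture} holds for all $j\leq J$ and all $y\in Y_j$.
\item[(ii)] $V_J=0$.
\item[(iii)] $\dim V_j\leq C(a_j+\ell)$ for all $j\leq J$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The case $j=0$ holds for large $\kappa$. Assume the claim for all $j\leq l$, and let $y\in Y_{l+1}$. Apply Lemma \ref{taylor} at $y$ with $w=y_{l+1}-y$. Both points lie in $\mathcal C_l$, so $\|P_jw\|\leq2\rho_j$ for $j\leq l$. Hence the norms of the matrices $\Phi_j$ in \eqref{expansion} sum to at most $4C_\kappa\eta$. We take $\eta$ so small that $4C_\kappa\eta\leq1/4$ and $\kappa\eta^2\leq1/64$. By Lemma \ref{FP}(a) and \eqref{Wnorm},
\[
r_l^4\geq F(y_{l+1})\geq\tfrac14\|\xi\|^2-Cr_l^2\|\xi\|-r_l^4.
\]
Thus $\|\xi\|\leq Cr_l^2$ and $\|w\|\leq Cr_l$, with $C$ independent of $\kappa$ and $K$.

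Write $r=r_{l+1}$. By the definition of $V_{l+1}$ and Lemma \ref{FP}(a), we have $H_{y_{l+1}}\succeq Kr^2(I-P_{l+1})-Cr^2I$. Parts (d) and (a) of that lemma now give
\[
Kr^2(I-P_{l+1})\preceq C_1(H_y+C_2r^2I),
\]
where $C_1,C_2$ depend only on $m$ and $d$. With $\kappa\geq C_2+1$ and $K=C_1\kappa$, this is \eqref{capture} for $j=l+1$.

(ii) Let $y\in Y_J$. By the first assumption of Theorem \ref{det_thm}, some $a\in Z$ satisfies $\|y-a\|\leq r_J^2/\sqrt\gamma\leq r_J$, and $H_a\succeq2\gamma I$. Lemma \ref{FP} gives $2\gamma I\preceq C(H_y+Cr_J^2I)$. For small $c_1$, all the eigenvalues of $H_y$ therefore exceed $Kr_J^2$.

(iii) We have $\dim V_j\leq N=a_0$. If $j\geq1$ and $V_j\neq0$, each eigenvalue selected for $V_j$ lies in $[-Cr_j^2,Kr_j^2]$. So it contributes at least $c$ to $\sd(y_j,r_j)$. If $r_j^2\geq\gamma$, we apply the second assumption of Theorem \ref{det_thm}. Otherwise we use monotonicity of $\sd_F$ and apply it at the smallest dyadic scale $r\geq\sqrt\gamma$, which is at most $Cr_j$.
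\end{proof}

\subsection{Certificates on Branches}

For a branch, we put
\[
e_j(x)=\frac{\|P_jx-z_j\|^2}{\rho_j^2},\qquad E(x)=\sum_{j=0}^Je_j(x)^{L_j}.
\]
The penalty $E$ is coercive, and $E(x)\leq1$ implies $x\in\mathcal C_J$. For every $y\in\R^N$,
\begin{equation}\label{sosconvex}
E(x)\succeq E(y)+\nabla E(y)^T(x-y).
\end{equation}
Indeed, this holds for each convex quadratic $e_j$. It passes to $e_j^{L_j}$ by applying (R1) to the tangent line inequality for $t\mapsto t^{L_j}$.

The numbers $L_j$ are nonincreasing, and $a_j\leq4a_{j+1}$. By Lemma \ref{tree}(iii), we can take $C_*$ so large that $L_0\geq D+2^m$ and
\begin{equation}\label{Lbig}
L_{j+1}\geq A_0(\dim V_j+\dim V_{j+1}+1)\qquad\text{for }j<J.
\end{equation}

\begin{lem}\label{leaf}
If $\eta$ is small enough, then every branch satisfies $c\gamma^2\delta_Z\preceq_{2L_0}F+CE$.
\end{lem}
\begin{proof}
By (R2), we have $\delta_Z\preceq_{|Z|}C\|x-a\|^2\preceq_1C'$ for each $a\in Z$. So it suffices to bound $F+CE$ from below by $c\gamma^2$ or by $c\gamma\|x-a\|^2$.

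Suppose first that $\min E\geq1/2$. Then \eqref{sosconvex}, at a minimizer of $E$, gives $E\succeq1/2$. Lemma \ref{matrix}, applied to $u\mapsto F(z_0+\rho_0u)$, gives $F+C(1+E)\succeq0$. Hence $F+CE\succeq1$ for a larger $C$.

Now suppose that $\min E<1/2$. A minimizer of $E$ lies in $B$, so $\min(F+E)<1$. Let $y$ minimize $F+E$ on $\R^N$. Then $E(y)<1$, so $y\in\mathcal C_J$. Let $l\leq J$ be the largest index with $F(y)\leq r_l^4$. Then $y\in Y_l$, and by Lemma \ref{tree}(i) we may apply Lemma \ref{taylor} at $y$ with $w=x-y$. We bound the terms of \eqref{expansion}.

Since $\nabla F(y)=-\nabla E(y)$, relation \eqref{sosconvex} gives $\nabla F(y)^Tw\succeq-E$. Since $y\in\mathcal C_J$, we have
\begin{equation}\label{Pw}
\|P_jw\|^2\preceq2\rho_j^2(1+e_j).
\end{equation}
A term with $j=J$ in \eqref{expansion} vanishes, because $P_J=0$. For $j<J$, consider the matrix polynomial $\Phi_j(4\rho_ju,4\rho_{j+1}v)$ on $V_j\times V_{j+1}$. If $8A_0\eta\leq1$, its norm is at most $C(\eta_j+\eta_{j+1})$ on the ball of radius $A_0$. By \eqref{Lbig}, Lemma \ref{matrix} applies with $L=L_{j+1}$. We substitute $u=P_jw/(4\rho_j)$ and $v=P_{j+1}w/(4\rho_{j+1})$. By \eqref{Pw} and (R1),
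\[
(\|u\|^2+\|v\|^2)^L\preceq\Big(\frac{1+1+e_j+e_{j+1}}4\Big)^L\preceq\frac{2+e_j^L+e_{j+1}^L}4\preceq1+E.
\]
Summing over $j$ gives
\[
\sum_j\xi^T\Phi_j(P_jw,P_{j+1}w)\xi\succeq-C\eta(1+E)\|\xi\|^2,
\]
with $C$ independent of $\eta$. Moreover $\|\xi\|^2\preceq C\|x-y\|^2\preceq_1C'$. For small $\eta$, the sum is therefore bounded below by $-\frac14\|\xi\|^2-E$ in the order $\preceq_{2L_0}$. Using $W\succeq r_l^2I$, we arrive at
\[
F(y)+\tfrac14r_l^2\|x-y\|^2-\tfrac\kappa2r_l^2\|P_lw\|^2\preceq_{2L_0}F+2E.
\]

If $l<J$, then $F(y)>r_l^4/16$. By \eqref{Pw}, we have $\frac\kappa2r_l^2\|P_lw\|^2\preceq\kappa\eta^2r_l^4(2+E)$. Since $\kappa\eta^2\leq1/64$, we get $r_l^4/32\preceq_{2L_0}F+3E$, and $r_l^4\geq c\gamma^2$.

If $l=J$, then $P_l=0$. Let $a\in Z$ be nearest to $y$. Then $F(y)\geq\gamma\|y-a\|^2$ and $r_J^2\geq c\gamma$, so $c\gamma\|x-a\|^2\preceq_{2L_0}F+2E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det_thm}]
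Let $c_2$ be the constant $c$ of Lemma \ref{leaf}, and put $\hat F=F-c_2\gamma^2\delta_Z$. Then $\hat F+CE\in\Q_{2L_0}$ on every branch.

\emph{Step 1: a certificate with a small constant error.} We apply Lemma \ref{kernel} recursively. Given $z_0,\dots,z_{j-1}$, it is applied to $(V_j,L_j,\rho_j)$ and yields finitely many values of $z_j$ with weights $\psi_{z_j}$. This produces finitely many branches, whose weights $\prod_j\psi_{z_j}\in\Q_{C\Lambda}$ sum to $1$.

Consider the weighted sum of $e_j^{L_j}$ over these branches. We sum first over $z_J,\dots,z_{j+1}$, then over $z_j$, and then over the earlier indices. This shows that it is $\preceq_{C\Lambda}4^{-L_j}$. The weighted sum of the branch certificates therefore gives
\begin{equation}\label{approx}
\hat F+C\varepsilon\in\Q_{C\Lambda},\qquad\text{where }\varepsilon=\sum_j4^{-L_j}\rho_j^{-2}\leq\Lambda^24^{-C_*\ell}.
\end{equation}

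\emph{Step 2: certificates that are exact at one zero.} For $a\in Z$, put $\tau_a=\|x-a\|^2$ and take the branch with $z_j=P_ja$ for all $j$. On it, $e_j\preceq\tau_a/\rho_j^2$. Hence
\begin{equation}\label{local}
\hat F+Ch(\tau_a)\in\Q_{2L_0},\qquad\text{where }h(\tau)=\sum_j(\tau/\rho_j^2)^{L_j}.
\end{equation}

\emph{Step 3: gluing.} Put $\chi=\prod_j\phi_{M_j}^{L_j}$ with $M_j=\lceil4R/\rho_j\rceil$. By \eqref{fejer}, we have $\chi(\tau)h(\tau)\leq4\varepsilon\tau$ on $[0,4R^2]$. For $a\in Z$, define
\[
\chi_a(\tau)=\chi(\tau)\prod_{b\in Z\setminus\{a\}}\Big(1-\frac{\tau}{\|a-b\|^2}\Big)^2,\qquad p_a=\chi_a(\tau_a).
\]
For $\tau\leq2$, all the factors of $\chi_a$ lie in $[0,1]$. For $2\leq\tau\leq4R^2$, we have $\chi_a\leq C8^{-L_0}\leq1$ if $C_*$ is large. Also $\chi_a(0)=1$ and $\deg\chi_a\leq C\Lambda$. By Markov's inequality for polynomials, $1-\chi_a(\tau)\leq C\Lambda^2\tau$ on $[0,4R^2]$. Moreover,
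\[
\big(\tau_a-\|a-b\|^2\big)^2=\langle x-b,x+b-2a\rangle^2\preceq_2C\tau_b.
\]
By (R2), for some $k\leq C\Lambda$ we obtain
\[
0\preceq_kp_a\preceq_k1,\qquad1-p_a\preceq_kC\Lambda^2\tau_a,\qquad p_ah(\tau_a)\preceq_kC\varepsilon\delta_Z.
\]
Order $Z$ arbitrarily, and write
\[
1=\prod_a(1-p_a)+\sum_ap_a\prod_{b<a}(1-p_b).
\]
We multiply \eqref{approx} by the first term and \eqref{local} by the term with index $a$, and we add. The three relations above bound all the errors by multiples of $\delta_Z$, so
\[
\hat F+C\varepsilon\Lambda^{2|Z|}\delta_Z\in\Q_{C\Lambda}.
\]
Since $\ell\geq\log(2N/\gamma)$ and $\gamma\leq\theta$, estimate \eqref{budget} gives $\Lambda\leq CC_*e^{2\ell}$. Also $\gamma^2\geq e^{-2\ell}$ and $\ell\geq\log2$. For a large enough constant $C_*$, we thus have $C\varepsilon\Lambda^{2|Z|}\leq c_2\gamma^2/2$. Hence $F-\frac12c_2\gamma^2\delta_Z\in\Q_{C\Lambda}$, and \eqref{budget} gives the bound on the order.
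\end{proof}

\section{Linear Order on the Product of Spheres}\label{prob_sec}

We now extend $f_G$ to an admissible polynomial, and we show that it satisfies both assumptions of Theorem \ref{det_thm} with high probability.

\subsection{An Admissible Extension}

In model (T), let $\Gamma$ be the group of sign changes $x_i\mapsto\epsilon_ix_i$ with $\prod_i\epsilon_i^{d_i}=1$. In model (L), let $\Gamma$ be trivial. Then $f_G$ is $\Gamma$-invariant. For $x,y\in\sphs$, we have $\|\nu(x)\|=1$ and
\begin{equation}\label{separate}
\dist(x,\Gamma y)^2\leq2m\|\nu(x)-\nu(y)\|^2.
\end{equation}
This is clear in model (L). In model (T), put $p=\langle\nu(x),\nu(y)\rangle=\prod_i\langle x_i,y_i\rangle^{d_i}$. If $p\leq0$, the right side is at least $4m$. If $p>0$, the signs $\epsilon_i$ of $\langle x_i,y_i\rangle$ define an element of $\Gamma$, and $\|x_i-\epsilon_iy_i\|^2\leq2-2p$.

Let $\|G\|_*=\max_{\sphs}|\langle G,\nu\rangle|$. The map $\nu$ is $C$-Lipschitz on $\sphs$. The Sudakov--Fernique inequality and Gaussian concentration \cite{vershynin} give
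\begin{equation}\label{gauss}
\Ex\|G\|_*\leq C\sqrt N,\qquad\Prob\big(\|G\|_*>C\sqrt N+t\big)\leq e^{-t^2/2}\quad(t\geq0).
\end{equation}
Fix $\lambda\geq1$, and set
\[
\Omega=\{G\;|\;\|G\|_*\leq\lambda\sqrt N\},\qquad\theta_0=\sigma/\lambda^2.
\]
For $G\in\Omega$, we have $|f_G|\leq2\lambda$ on the product of the unit balls.

Let $S=\sum_is_i^2$, and let $\pi(x)$ be a point of $\sphs$ nearest to $x$. Then $\|x-\pi(x)\|^2\leq S(x)$. Define the polynomial map $\omega$ by $\omega_i(x)=(1+s_i(x)/2)x_i$. For $G\in\Omega$ and all $x\in\R^N$,
\[
|f_G(\omega(x))-f_G(\pi(x))|\leq C\lambda\big(S(x)+S(x)^d\big).
\]
Indeed, if $S\leq1/4$, then $\pi_i=(1-s_i)^{-1/2}x_i$, so $\|\omega-\pi\|\leq CS$. If $S\geq1/4$, then $(1+\|x\|)^4\leq CS$, and the left side is at most $C\lambda(1+\|x\|)^{3d}$.

We can therefore fix a large constant $C_0$, and then a small constant $\alpha>0$, so that
\[
F_G=\alpha\Big(\frac{f_G\circ\omega-(f_G)_{\min}}{\lambda}+C_0(S+S^d)\Big)
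\]
is admissible for all $G\in\Omega$ and satisfies
\begin{equation}\label{penalty}
F_G(x)\geq F_G(\pi(x))+\alpha S(x)\geq\alpha S(x).
\end{equation}
Then $F_G-\alpha S$ is admissible as well. Expanding $f_G\circ\omega$ shows that
\begin{equation}\label{modideal}
F_G-\tfrac\alpha\lambda\big(f_G-(f_G)_{\min}\big)\in(s)_D.
\end{equation}
Put $\mu=\nu\circ\omega$ and $\beta=\alpha\sigma/(\lambda\sqrt N)$. Up to an additive constant, $F_G$ equals $U+\beta\langle G,\mu\rangle$, where the polynomial $U$ does not depend on $G$.

\subsection{Quadratic Growth}

\begin{lem}\label{growth}
Let $0<\gamma\leq\theta_0$. Outside an event of probability at most $CN\gamma/\theta_0$, for every $G\in\Omega$ there is a minimizer $x^*$ of $f_G$ on $\sphs$ with $F_G\geq\gamma\dist(\cdot,\Gamma x^*)^2$ on $\R^N$.
\end{lem}
\begin{proof}
We may assume $\gamma\leq\alpha/2$, since otherwise the bound is trivial. Choose a minimizer $x_G$ of $f_G$ on $\sphs$ as a semialgebraic function of $G$. Put $t=8m\gamma/\beta$ and $\mathcal T(G)=G-t\nu(x_G)$. For $G'=\mathcal T(G)$ and $x\in\sphs$,
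\[
f_{G'}(x)-f_{G'}(x_G)=f_G(x)-f_G(x_G)+\frac{t\sigma}{2\sqrt N}\|\nu(x)-\nu(x_G)\|^2.
\]
By \eqref{separate} and \eqref{penalty}, the conclusion holds, with $x^*=x_G$, for every $G'\in\Omega$ in the image of $\mathcal T$.

It remains to measure this image. Minimality gives $\langle G_1-G_2,\nu(x_{G_1})-\nu(x_{G_2})\rangle\leq0$, so $\|\mathcal T(G_1)-\mathcal T(G_2)\|\geq\|G_1-G_2\|$. Thus $\mathcal T$ is injective. As it is semialgebraic, it is $C^1$ on an open set of full measure, where its Jacobian determinant is at least $1$ in absolute value. By a change of variables, its image has Gaussian measure at least
\[
\Ex\exp\big(t\langle G,\nu(x_G)\rangle-t^2/2\big)\geq1-t\,\Ex\|G\|_*-t^2/2.
\]
Since $t\leq C\sqrt N\gamma/\theta_0$, the lemma follows from \eqref{gauss}.
\end{proof}

\subsection{The Soft Dimension}

The next proposition takes the place of Sard's theorem in \cite{HMS}. It applies to all near-minimizers, including those that are far from every critical point.

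\begin{prop}\label{soft_prop}
There is a constant $C_3\geq1$ such that, for all $0<r\leq1$ and $n\geq0$,
\[
\Prob\big(G\in\Omega,\ \sd_{F_G}(r)\geq n\big)\leq C\exp\big(C_3Nr^2/\theta_0-n\big).
\]
\end{prop}

We use constants $A$ and $K'$, chosen in this order, and we put $a=K'r^2$. Since the soft dimension is at most $N$, we may assume $r^2\leq c\,\theta_0$, with $c$ chosen last. In particular $r$ is small and $a\leq\alpha$.

Fix an integer $n\geq1$, and let $\varphi$ be the density of the centered Gaussian law on $\R^N$ with covariance $(r^6/n)I$. For $G\in\Omega$, let $X_G=\{y\;|\;F_G(y)\leq Ar^4\}$. Let $H_y$ be the Hessian of $F_G$ and $J_y$ the Jacobian of $\mu$. We estimate
\[
\mathcal I(G)=\int_{X_G}\det\big(H_y+aJ_y^TJ_y\big)\,\varphi\big(\nabla F_G(y)\big)\di y
\]
from both sides. Soft directions make this integral large, while a Gaussian shift shows that its mean is small.

We begin with three observations. First, by \eqref{penalty}, every $y\in X_G$ satisfies $|s_i(y)|\leq Cr^2$ and $\dist(y,\sphs)\leq Cr^2$. In particular $X_G\subset B$.

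Second, let $Q_y$ be the Jacobian of $s=(s_1,\dots,s_m)$. At a point of $\sphs$, the derivative of $\omega$ is the projection onto the tangent space. On this space, the derivative of $\nu$ is bounded below by \eqref{separate}. On the normal space, $Q_y$ is bounded below. The second derivatives of $(\mu,s)$ are bounded on $B$. So for $y,y'$ within distance $c$ of $\sphs$ and of each other,
\begin{equation}\label{immersion}
\begin{gathered}
J_y^TJ_y+Q_y^TQ_y\succeq c_3I,\\
\|\mu(y')-\mu(y)\|^2+\|s(y')-s(y)\|^2\geq c_3\|y'-y\|^2.
\end{gathered}
\end{equation}

Third, let $y\in X_G$. Lemma \ref{FP}(a), applied to $F_G-\alpha S$, gives $H_y+Cr^2I\succeq2\alpha Q_y^TQ_y$. For large $K'$, the matrix $H_y+c_3aI$ is therefore positive definite, and $aQ_y^TQ_y\preceq\frac12(H_y+c_3aI)$. Since $Q_y$ has rank at most $m$, \eqref{immersion} gives
\begin{equation}\label{detbound}
\det(H_y+aJ_y^TJ_y)\geq\det(H_y+c_3aI-aQ_y^TQ_y)\geq2^{-m}\det(H_y+c_3aI)>0.
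\end{equation}

\begin{lem}\label{lower}
There is a constant $A$ such that the following holds for all large enough $K'$. If $G\in\Omega$ and $n\leq\sd_{F_G}(r)<n+1$, then $\mathcal I(G)\geq2^{-m-1}e^n$.
\end{lem}
\begin{proof}
Write $F=F_G$. Choose $y_0\in B$ with $F(y_0)\leq r^4$ and $n\leq\sd(y_0,r)\leq2n$, and put $W=|H_{y_0}|+r^2I$. If $\zeta$ has density $\varphi$, then $\Ex\,\zeta^TW^{-1}\zeta\leq2r^4$. So the ellipsoid $\mathcal E=\{\zeta\;|\;\zeta^TW^{-1}\zeta\leq4r^4\}$ has $\varphi$-measure at least $1/2$.

Let $b=K''r^2$, for a constant $K''$ chosen below. Given $\zeta\in\mathcal E$, let $w$ minimize $F(y_0+w)+\frac b2\|w\|^2-\zeta^Tw$ over $\|w\|\leq r$. Comparison with $w=0$ gives
\begin{equation}\label{prox}
F(y_0+w)+\tfrac b2\|w\|^2-\zeta^Tw\leq r^4.
\end{equation}
We have $\zeta^Tw\leq2r^2\|w\|_{y_0,r}$. By Lemma \ref{FP}(a) and (c), inequality \eqref{prox} forces $\|w\|_{y_0,r}\leq Cr^2$. Hence $F(y_0+w)+\frac b2\|w\|^2\leq Ar^4$, for a constant $A\geq1$ that does not depend on $K''$. This fixes $A$. If $K''>2A$, then $\|w\|<r$, and so
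\[
\zeta=\Theta(y_0+w),\qquad\text{where }\Theta(y)=\nabla F(y)+b(y-y_0).
\]
Let $X'$ be the compact set of the points $y=y_0+w\in X_G$ with $\|w\|\leq r$ and $\Theta(y)^Tw-\frac b2\|w\|^2\geq-r^4$. By \eqref{prox}, we have shown that $\Theta(X')\supset\mathcal E$.

Let $y=y_0+w\in X'$. Then
\[
\|\nabla F(y)\|^2=\|\Theta(y)\|^2-2b\big(\Theta(y)^Tw-\tfrac b2\|w\|^2\big)\leq\|\Theta(y)\|^2+2br^4,
\]
so $\varphi(\nabla F(y))\geq e^{-K''n}\varphi(\Theta(y))$. The Jacobian of $\Theta$ is $H_y+bI$. By Lemma \ref{FP}(a), we can fix $K''$ so that it is positive definite. By Lemma \ref{FP}(d), we have $H_y+bI\preceq C_4W$ for a constant $C_4$.

Let $g_1,\dots,g_N\geq r^2$ be the eigenvalues of $W$, and put $q=(c_3K'-K'')/C_4$. We take $K'$ so large that $1+q\geq e^{K''+1}$. Monotonicity of eigenvalues, and the inequality $1+qt\geq(1+q)^t$ on $[0,1]$, give
\[
\frac{\det(H_y+c_3aI)}{\det(H_y+bI)}\geq\prod_{i=1}^N\Big(1+q\frac{r^2}{g_i}\Big)\geq(1+q)^{\sd(y_0,r)}\geq e^{(K''+1)n}.
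\]
By \eqref{detbound} and the area formula,
\[
\mathcal I(G)\geq2^{-m}e^n\int_{X'}\det(H_y+bI)\,\varphi(\Theta(y))\di y\geq2^{-m}e^n\int_{\mathcal E}\varphi\geq2^{-m-1}e^n.\qedhere
\]
\end{proof}

\begin{lem}\label{upper}
If $K'$ is large enough, then $\Ex[1_\Omega\,\mathcal I(G)]\leq2^m\exp(CNr^2/\theta_0)$.
\end{lem}
\begin{proof}
Put $t=a/\beta$. For a vector $G'$, define
\[
\Psi=U+\beta\langle G',\mu\rangle+\tfrac a2\|\mu\|^2,\qquad X=\{y\;|\;G'+t\mu(y)\in\Omega,\ y\in X_{G'+t\mu(y)}\}.
\]
For a fixed $y$ and $G=G'+t\mu(y)$, we have
\begin{equation}\label{Psi}
\Psi=F_G+\tfrac a2\|\mu-\mu(y)\|^2+\text{constant}.
\end{equation}
Hence $\nabla\Psi(y)=\nabla F_G(y)$ and $\nabla^2\Psi(y)=H_y+aJ_y^TJ_y$. If $y\in X$, the ratio of the Gaussian densities at $G$ and $G'$ is
\[
\exp\big(-t\langle G,\mu(y)\rangle+\tfrac12t^2\|\mu(y)\|^2\big)\leq\exp\big(Ct\lambda\sqrt N+Ct^2\big)\leq\exp(CNr^2/\theta_0).
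\]
Here we used $t=K'r^2\lambda\sqrt N/(\alpha\sigma)$ and $r^2\leq\theta_0$. We exchange the integrals over $G$ and $y$, translate $G$ to $G'$, and exchange them back. This gives
\[
\Ex[1_\Omega\,\mathcal I(G)]\leq e^{CNr^2/\theta_0}\;\Ex\int_X\det\nabla^2\Psi(y)\;\varphi(\nabla\Psi(y))\di y,
\]
where now $G'$ is standard Gaussian. By the area formula, it suffices to show that $\nabla\Psi$ takes each value at most $2^m$ times on $X$.

Let $y,y'\in X$. By \eqref{Psi},
\[
\Psi(y')-\Psi(y)\geq-Ar^4+\tfrac a2\|\mu(y')-\mu(y)\|^2.
\]
Adding the same inequality with $y$ and $y'$ exchanged gives $\|\mu(y')-\mu(y)\|^2\leq2Ar^2/K'$. Both points are within $Cr^2$ of $\sphs$. So \eqref{separate} gives $\dist(y',\Gamma y)\leq r/2$, for large $K'$ and small $r$. Thus $X$ is covered by at most $2^m$ balls of radius $r/2$.

Let $y\neq y'$ be points of $X$ in one of these balls, and put $w=y'-y$. In \eqref{Psi}, write $F_G=(F_G-\alpha S)+\alpha S$. We apply Lemma \ref{FP}(c) to the first summand. For the second, we use
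\[
S(y')-S(y)-\nabla S(y)^Tw=\|s(y')-s(y)\|^2-2\sum_is_i(y)\|w_i\|^2.
\]
Together with \eqref{immersion} and $a\leq\alpha$, this gives
\[
\Psi(y')-\Psi(y)-\nabla\Psi(y)^Tw\geq\big(\tfrac12c_3K'-C\big)r^2\|w\|^2,
\]
with $C$ independent of $K'$. For large $K'$, the right side is positive. Adding the same inequality with $y$ and $y'$ exchanged gives $(\nabla\Psi(y')-\nabla\Psi(y))^Tw>0$. So $\nabla\Psi$ is injective on the part of $X$ in each ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{soft_prop}]
By Lemmas \ref{lower} and \ref{upper}, for each integer $n\geq1$,
\[
\Prob\big(G\in\Omega,\ n\leq\sd_{F_G}(r)<n+1\big)\leq2^{2m+1}\exp(CNr^2/\theta_0-n).
\]
The constants do not depend on $n$. Summing these bounds proves the claim for integers $n\geq1$. The general case follows by enlarging $C$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
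Let $C_5$ and then $C_6$ be large constants, and let $k\geq C_6N/\sqrt\sigma$. We may assume $\sigma k^2\geq C_6N\log^3k$, since otherwise \eqref{tail} is trivial. By \eqref{gauss}, we can choose $\lambda^2=C(1+\log k/N)$ with $\Prob(G\notin\Omega)\leq k^{-2}$. Set
\[
\theta=\theta_0/C_3,\qquad\ell=4\log k,\qquad\gamma=(C_5\log k/k)^2.
\]
Then $1/\theta\leq C(1+\log k/N)/\sigma$. For large $C_6$, our assumptions on $k$ give
\[
\gamma\leq\theta,\qquad\ell\geq\log(2N/\gamma),\qquad\frac N{\sqrt\theta}+\frac\ell{\sqrt\gamma}\leq\Big(\frac C{\sqrt{C_6}}+\frac4{C_5}\Big)k.
\]
We apply Lemma \ref{growth} once. We apply Proposition \ref{soft_prop} with $n=Nr_j^2/\theta+\ell$ at each of the at most $C\log k$ scales with $r_j^2\geq\gamma$. Outside an event of probability at most
\[
k^{-2}+\frac{CN\gamma}{\theta_0}+Ck^{-4}\log k\leq\frac{CN\log^3k}{\sigma k^2},
\]
the polynomial $F_G$ satisfies the assumptions of Theorem \ref{det_thm} with $Z=\Gamma x^*$. Note that distinct points of $Z$ are at distance at least $2$.

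For large $C_5$ and $C_6$, that theorem gives $F_G-c\gamma^2\delta_Z\in\Q_k$. By \eqref{modideal} and Lemma \ref{flat}, we get $\ord(f_G)\leq k$. This proves \eqref{tail}.

Finally, let $k_0=\lceil CN/\sqrt\sigma\rceil$. Summing \eqref{tail} over $k\geq k_0$ gives
\[
\Ex\,\ord(f_G)\leq k_0+\frac{CN\log^3k_0}{\sigma k_0}\leq\frac C{\sqrt\sigma}\Big(N+\log^3\frac1\sigma\Big).\qedhere
\]
\end{proof}

\section{Further Work}\label{further}

We mention three questions that we do not settle.

We have not proved a matching lower bound in $N$. However, a sublinear order would have a strong consequence. Suppose that order $k$ is exact for $f_G$ with probability at least $3/4$. By \eqref{gauss}, it is then exact for both $f_G$ and $f_{-G}$, for some $G$ with $\|G\|_*\leq C\sqrt N$. Averaging the two certificates shows that order $k$ has error $O(\sigma)$ for $f_0$ itself. So replacing $N$ by $o(N)$ in Theorem \ref{main} would give any fixed relative accuracy at sublinear order for all tensors. For tensors of order at least three, the low-degree computations for tensor PCA in \cite{KWB} suggest that this fails already in the Gaussian case.

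We do not claim that the exponent of $\sigma$ or the decay in $k$ is optimal. Section \ref{prob_sec} uses only the separation property \eqref{separate} of the noise, which linear noise already has. In model (T), the noise also moves the Hessian, and this may give a lighter tail.

For complex tensors and for the DPS hierarchy, which is discussed in \cite{HMS}, the minimizers form tori because of the phase symmetry. These tori have dimension at most $m$, so they should add little to the soft dimension. An extension to that setting would need a version of Theorem \ref{det_thm} for such zero sets.

\end{document}
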